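\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Rp}{\mathbb{R}_{+}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{\Large\bf A short proof for the stationary distribution of\\ multi-level reflecting Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multi-level reflecting Brownian motion is a diffusion on the half line, reflected at the origin, whose drift and positive variance are constant on each of finitely many intervals. Miyazawa proved that it has a stationary distribution exactly when the drift on the last interval is negative, and that this distribution is unique and has an explicit density. We give a short self-contained proof of the whole theorem. The classical Ito formula provides one identity, which immediately shows that a stationary distribution must be the normalized speed measure. If this measure is taken as the initial distribution, the same identity shows that the distribution at an independent exponential time differs from it by a measure of constant sign. The two distributions are therefore equal, and stationarity follows. This proof uses no local time, Markov property, hitting time or recurrence. It also yields the weak uniqueness of the process.
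\end{abstract}

\noindent{\bf Keywords:} reflecting Brownian motion, discontinuous coefficients, stationary distribution, speed measure, Volterra operator, weak uniqueness.

\smallskip
\noindent{\bf MSC Classification:} 60J60, 60H20, 60K25

\section{Introduction}
\label{sec:intro}

We study a semi-martingale reflecting Brownian motion (SRBM) $Z(\cdot)$ on $\Rp=[0,\infty)$ whose drift $b$ and variance $\sigma^{2}>0$ are step functions of the state. The $k$ intervals on which they are constant are its levels. Motivated by queues whose speed depends on the queue length, Miyazawa \cite[Theorem 3.2 and Corollary 3.1]{M1} proved that $Z(\cdot)$ has a stationary distribution if and only if the drift on the highest level is negative. He also showed that this distribution is unique, and computed its shape and weight on every level. Its density is proportional to
\begin{equation}
\label{eq:intro}
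 \frac{1}{\sigma^{2}(x)}\exp\Big(\int_{0}^{x}\frac{2b(y)}{\sigma^{2}(y)}\,dy\Big),\qquad x\ge 0.
\end{equation}
Our aim is a simpler proof of this theorem.

The proof in \cite{M1} has two parts. For existence, a strong Markov process is built by pasting up- and down-crossing periods, mean hitting times are bounded, and regeneration is applied. For the density, moment generating functions are computed level by level, and linked through the local times at the endpoints of the levels. In a sequel \cite{M2}, which is the closest work to ours, Miyazawa allows measurable coefficients and shortens the second part to an integral equation for the mean local time. Existence there rests on the strong Markov property, a recurrence criterion, and the theorem that a Harris recurrent process has an invariant measure.

Two other routes are known. The function \eqref{eq:intro} is the density of the speed measure, whose invariance belongs to the general theory of one-dimensional diffusions (see \cite{IM} and \cite[Chapter 23]{K}, and see Browne and Whitt \cite{BW} for piecewise linear coefficients). This route needs that theory, and also the identification of $Z(\cdot)$ as a regular strong Markov process with this speed measure. Alternatively, one may check a stationary equation and invoke a theorem of the type of Echeverr\'{\i}a \cite{E}. The version of Kang and Ramanan \cite{KR} for reflected diffusions assumes a well-posed submartingale problem with continuous coefficients, and is proved by Markov chain approximation.

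On all these routes, the main effort goes into showing that a stationary distribution exists. We replace this effort by the fact that two probability measures are equal if one dominates the other. The domination comes from iterating a positive Volterra operator (Lemma \ref{lem:sign}). The same operator produces our test functions for the Ito formula (Lemma \ref{lem:identity}), and then uniqueness and the necessity of the stability condition are read off in one line. The individual levels enter only when we integrate \eqref{eq:intro}. Beyond textbook stochastic calculus and the uniqueness of Laplace transforms, no result is assumed.

The ingredients have their own history. Iterates of Volterra operators of this kind are classical in diffusion theory, for example in the proof of Feller's test for explosions \cite[Section 5.5.C]{KS}. Our relation \eqref{eq:laplace} between the speed measure and the distribution at an exponential time is a reflected counterpart of the formula of Cox, Hobson and Ob{\l}\'oj \cite[Theorem 3.1]{CHO} for martingale diffusions. Identifying a process through its resolvent is a method of Stroock and Varadhan \cite{SV}. A related uniqueness result for probability solutions of one-dimensional forward equations is due to Bogachev, Krasovitskii and Shaposhnikov \cite{BKS}. Our contribution is the sign argument, which combines these ingredients into a direct proof.

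The rest of the paper has four sections. Section \ref{sec:problem} defines the process and states three lemmas. Section \ref{sec:main} states and proves the theorem, and Section \ref{sec:proofs} proves the lemmas. Section \ref{sec:remarks} comments on the method and on more general coefficients. A standard construction of the process is included in the appendix.

\section{Problem and preliminary lemmas}
\label{sec:problem}

Consider the stochastic integral equation
\begin{equation}
\label{eq:SIE}
 Z(t)=Z(0)+\int_{0}^{t}\sigma(Z(u))\,dW(u)+\int_{0}^{t}b(Z(u))\,du+Y(t),\qquad t\ge 0.
\end{equation}
A solution always means a weak one. It consists of continuous adapted processes $Z(\cdot)$, $Y(\cdot)$, $W(\cdot)$ on some filtered probability space which satisfy \eqref{eq:SIE}, where $W(\cdot)$ is a standard Brownian motion for the filtration, $Z(\cdot)$ is nonnegative, and $Y(\cdot)$ is nondecreasing with $Y(0)=0$ and $\int_{0}^{\infty}1(Z(u)>0)\,dY(u)=0$. Allowing right-continuous paths, as in \cite{M1}, gives no further solutions, because a jump of $Y(\cdot)$ at $t$ would make $Z(t)>0$. Except in Section \ref{sec:general}, we assume the following.

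\begin{condition}
\label{cond:levels}
There are points $0=\ell_{0}<\ell_{1}<\cdots<\ell_{k}=\infty$ and constants $\sigma_{j}>0$ and $b_{j}\in\mathbb{R}$ such that
\[
 \sigma(x)=\sigma_{j},\quad b(x)=b_{j}\qquad\text{for } x\in S_{j}\equiv[\ell_{j-1},\ell_{j}),\quad j=1,\ldots,k.
\]
\end{condition}

\begin{definition}
\label{dfn:stationary}
Under Condition \ref{cond:levels}, a solution $Z(\cdot)$ of \eqref{eq:SIE} is a \emph{$k$-level SRBM}. A probability measure $\nu$ on $\Rp$ is a \emph{stationary distribution} if there is a solution such that $Z(t)$ has distribution $\nu$ for every $t\ge 0$.
\end{definition}

Let $C_{c}$ be the set of continuous functions on $\Rp$ with compact support; they need not vanish at $0$. Write $\|g\|=\sup_{x}|g(x)|$ and $\mu(g)=\int g\,d\mu$. Define the speed measure $m$ on $\Rp$ by
\begin{equation}
\label{eq:m}
 m(dx)=\frac{2e^{B(x)}}{\sigma^{2}(x)}\,dx,\qquad\text{where}\quad B(x)=\int_{0}^{x}\frac{2b(y)}{\sigma^{2}(y)}\,dy,
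\end{equation}
and define the operator $G$ by
\begin{equation}
\label{eq:G}
 Gg(x)=\int_{x}^{\infty}e^{-B(y)}\int_{y}^{\infty}g(z)\,m(dz)\,dy,\qquad g\in C_{c},\ x\ge 0.
\end{equation}
If $g$ vanishes on $[a,\infty)$, then so does $Gg$. Thus $G$ maps $C_{c}$ into itself, and it clearly preserves nonnegativity. It is chosen so that $f=Gg$ solves $\frac12\sigma^{2}f''+bf'=g$ with $f'(0)=-m(g)$. The first lemma is the Ito formula for this $f$.

\begin{lemma}
\label{lem:identity}
Let $Z(\cdot)$ be any solution of \eqref{eq:SIE}, and let $\nu$ be the distribution of $Z(0)$.

\noindent{\rm (i)} $\E[Y(t)]$ is finite and grows at most linearly in $t$, and, for $g\in C_{c}$ and $t\ge 0$,
\begin{equation}
\label{eq:identity}
 \int_{0}^{t}\E[g(Z(u))]\,du=\E[Gg(Z(t))]-\nu(Gg)+\E[Y(t)]\,m(g).
\end{equation}
{\rm (ii)} For $\lambda>0$, let $\mu_{\lambda}$ be the probability measure $\int_{0}^{\infty}\lambda e^{-\lambda t}\,\Prob(Z(t)\in\cdot\,)\,dt$. Then there is a finite constant $c_{\lambda}$ such that
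\begin{equation}
\label{eq:laplace}
 \mu_{\lambda}(g)=\lambda(\mu_{\lambda}-\nu)(Gg)+c_{\lambda}\,m(g),\qquad g\in C_{c}.
\end{equation}
\end{lemma}

The second lemma is deterministic, and is the key to the proof. It requires no knowledge of the constant $c$.

\begin{lemma}
\label{lem:sign}
Let $\rho$ be the difference of two probability measures on $\Rp$. If there are $\lambda>0$ and $c\in\mathbb{R}$ such that
\begin{equation}
\label{eq:sign}
 \rho(g)=\lambda\rho(Gg)+c\,m(g),\qquad g\in C_{c},
\end{equation}
then $\rho=0$.
\end{lemma}

The last lemma says that the $k$-level SRBM is well defined. It is known from Atar, Castiel and Reiman \cite{ACR1,ACR2} and from \cite[Lemma 2.2]{M1}. We reprove it so as not to depend on those papers. Its uniqueness part is a by-product of the two lemmas above, and is not used to prove the theorem.

\begin{lemma}
\label{lem:wellposed}
For every initial distribution on $\Rp$, equation \eqref{eq:SIE} has a solution, and the law of $Z(\cdot)$ is unique.
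\end{lemma}

\begin{remark}
By Lemma \ref{lem:wellposed}, the choice of the solution in Definition \ref{dfn:stationary} does not matter. Moreover, $Z(t+\cdot)$ is again a solution, so $Z(\cdot)$ is a stationary process whenever it starts from a stationary distribution.
\end{remark}

The three lemmas are proved in Section \ref{sec:proofs}.

\section{Stationary distribution of the $k$-level SRBM}
\label{sec:main}

\subsection{The theorem for general $k$}

Following \cite{M1}, put $\beta_{j}=2b_{j}/\sigma_{j}^{2}$, $J=\{j;\,b_{j}=0\}$ and
\[
 \eta_{0}=1,\qquad \eta_{j}=e^{B(\ell_{j})}=\prod_{i=1}^{j}e^{\beta_{i}(\ell_{i}-\ell_{i-1})}\quad(1\le j<k),\qquad\eta_{k}=0.
\]
Our $\ell_{0}=0$ is written as $\ell_{0}^{+}$ there. The next theorem contains Theorems 3.1 and 3.2 and Corollary 3.1 of \cite{M1}.

\begin{theorem}[Miyazawa \cite{M1}]
\label{thr:main}
The $k$-level SRBM has a stationary distribution if and only if $b_{k}<0$. In that case, $C\equiv m(\Rp)$ is finite, and $\pi\equiv m/C$ is the only stationary distribution. Its density is
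\begin{equation}
\label{eq:h}
 h(x)=\frac{2e^{B(x)}}{C\sigma^{2}(x)}=\sum_{j=1}^{k}d_{j}h_{j}(x),\qquad x\ge 0,
\end{equation}
where the weights $d_{j}>0$ and the probability densities $h_{j}$ are as follows.

\noindent{\rm (i)} If $J=\emptyset$, then
\begin{align}
\label{eq:hj}
 h_{j}(x)&=\begin{cases}
 \dfrac{\beta_{j}e^{\beta_{j}(x-\ell_{j-1})}}{e^{\beta_{j}(\ell_{j}-\ell_{j-1})}-1}\,1(x\in S_{j}), & j<k,\\[2.5ex]
 -\beta_{k}e^{\beta_{k}(x-\ell_{k-1})}\,1(x\in S_{k}), & j=k,
 \end{cases}\\[1ex]
\label{eq:dj}
 d_{j}&=\frac{b_{j}^{-1}(\eta_{j}-\eta_{j-1})}{\sum_{i=1}^{k}b_{i}^{-1}(\eta_{i}-\eta_{i-1})},\qquad j=1,\ldots,k.
\end{align}
{\rm (ii)} If $J\ne\emptyset$, then $h_{j}(x)$ and $d_{j}$ are the limits of \eqref{eq:hj} and \eqref{eq:dj} as $b_{i}\to 0$ for all $i\in J$.
\end{theorem}

\begin{remark}
For $k=2$, the weight of the first level is
\[
 d_{1}=\frac{b_{2}(e^{-\beta_{1}\ell_{1}}-1)}{b_{1}+b_{2}(e^{-\beta_{1}\ell_{1}}-1)}\quad\text{if }b_{1}\ne 0,\qquad
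 d_{1}=\frac{-2b_{2}\ell_{1}}{\sigma_{1}^{2}-2b_{2}\ell_{1}}\quad\text{if }b_{1}=0,
\]
as in \cite[Theorem 3.1]{M1}. In formula (3.2) of the arXiv version of that paper, the exponent $\beta_{1}(x-\ell_{1})$ should be read as $\beta_{1}x$, in agreement with its formula for general $k$.
\end{remark}

\subsection{Proof of Theorem \ref{thr:main}}
\label{sec:proof-main}

The density of $m$ is locally bounded, and is a positive multiple of $e^{\beta_{k}x}$ on $S_{k}$. Hence $C=m(\Rp)$ is finite if and only if $b_{k}<0$. We proceed in three steps.

\subsubsection*{1st step: necessity and uniqueness}

Let $\nu$ be a stationary distribution. Then \eqref{eq:identity} with $t=1$ reads
\[
 \nu(g)=\E[Y(1)]\,m(g),\qquad g\in C_{c}.
\]
So the probability measure $\nu$ is a multiple of $m$. Hence $C<\infty$ and $\nu=\pi$.

\subsubsection*{2nd step: existence}

Assume that $C<\infty$, and take a solution with initial distribution $\pi$. Subtracting $\pi(g)=m(g)/C$ from \eqref{eq:laplace}, we get
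\[
 (\mu_{\lambda}-\pi)(g)=\lambda(\mu_{\lambda}-\pi)(Gg)+(c_{\lambda}-1/C)\,m(g),\qquad g\in C_{c}.
\]
By Lemma \ref{lem:sign}, $\mu_{\lambda}=\pi$ for all $\lambda>0$. Thus, for each $g\in C_{c}$, the bounded continuous function $t\mapsto\E[g(Z(t))]$ has the same Laplace transform as the constant $\pi(g)$, and so equals it. Hence $Z(t)$ has distribution $\pi$ for all $t\ge 0$.

\subsubsection*{3rd step: the constants}

For $x\in S_{j}$, we have $e^{B(x)}=\eta_{j-1}e^{\beta_{j}(x-\ell_{j-1})}$. Let $I_{j}=\int_{0}^{\ell_{j}-\ell_{j-1}}e^{\beta_{j}y}\,dy$. Then \eqref{eq:h} holds with
\begin{equation}
\label{eq:constants}
 h_{j}(x)=\frac{e^{\beta_{j}(x-\ell_{j-1})}}{I_{j}}\,1(x\in S_{j}),\qquad
 d_{j}=\frac{m(S_{j})}{\sum_{i=1}^{k}m(S_{i})},\qquad
 m(S_{j})=\frac{2\eta_{j-1}I_{j}}{\sigma_{j}^{2}}.
\end{equation}
Here $I_{k}=-1/\beta_{k}$, and $I_{j}=(e^{\beta_{j}(\ell_{j}-\ell_{j-1})}-1)/\beta_{j}$ if $j<k$ and $b_{j}\ne 0$. In both cases $m(S_{j})=(\eta_{j}-\eta_{j-1})/b_{j}$, which gives (i). The formulas \eqref{eq:constants} are valid for all $(b_{1},\ldots,b_{k-1})\in\mathbb{R}^{k-1}$ and are continuous in these parameters, which gives (ii). \qed

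\section{Proofs of the preliminary lemmas}
\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:identity}}

Let $\phi$ be twice continuously differentiable on $\Rp$ with $\phi,\phi',\phi''$ bounded, and put $A\phi=\frac12\sigma^{2}\phi''+b\phi'$. Since $Y(\cdot)$ increases only when $Z(\cdot)=0$, the Ito formula shows that
\begin{equation}
\label{eq:ito}
 \phi(Z(t))-\phi(Z(0))-\int_{0}^{t}A\phi(Z(u))\,du-\phi'(0)Y(t)=\int_{0}^{t}(\sigma\phi')(Z(u))\,dW(u).
\end{equation}
The right-hand side has mean zero because its integrand is bounded. The choice $\phi(x)=e^{-x}$ gives $\E[Y(t)]\le 1+\|A\phi\|\,t$.

Now let $g\in C_{c}$ and $f=Gg$. Then $f'(x)=-e^{-B(x)}\int_{x}^{\infty}g\,dm$. So $f'(0)=-m(g)$, and, by the product rule, $f'$ is absolutely continuous with density
\begin{equation}
\label{eq:psi}
 \psi=2(g-bf')/\sigma^{2}.
\end{equation}
By Condition \ref{cond:levels}, $\psi$ is bounded and right-continuous. As it may have jumps, we apply \eqref{eq:ito} to $\phi_{n}(x)=n\int_{x}^{x+1/n}f(y)\,dy$ instead of $f$. The functions $\phi_{n},\phi_{n}',\phi_{n}''$ are the averages of $f,f',\psi$ over $[x,x+1/n]$. They are therefore continuous and uniformly bounded, and converge to $f,f',\psi$ at \emph{every} $x\ge 0$. In particular, $A\phi_{n}\to\frac12\sigma^{2}\psi+bf'=g$ boundedly and everywhere. Taking expectations in \eqref{eq:ito} and letting $n\to\infty$, we obtain \eqref{eq:identity}.

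For (ii), multiply \eqref{eq:identity} by $\lambda^{2}e^{-\lambda t}$ and integrate over $t\ge 0$. By Fubini's theorem, the result is \eqref{eq:laplace} with $c_{\lambda}=\lambda^{2}\int_{0}^{\infty}e^{-\lambda t}\E[Y(t)]\,dt<\infty$. \qed

\subsection{Proof of Lemma \ref{lem:sign}}

Replacing $(\rho,c)$ by $(-\rho,-c)$ if necessary, we may assume that $c\ge 0$. Let $g\in C_{c}$ be nonnegative and vanish on $[a,\infty)$. Each $G^{n}g$ has the same properties. Hence, dropping the last term of \eqref{eq:sign} repeatedly, we have
\[
 \rho(g)\ \ge\ \lambda\rho(Gg)\ \ge\ \cdots\ \ge\ \lambda^{n}\rho(G^{n}g)\ \ge\ -\lambda^{n}\|G^{n}g\|.
\]
Let $K=\int_{0}^{a}e^{-B(y)}\,dy$. By \eqref{eq:G}, $G^{n+1}g(x)\le K\int_{x}^{a}G^{n}g\,dm$ for $0\le x\le a$. Since $m$ has a density, induction gives
\[
 G^{n}g(x)\le\|g\|\,\frac{\big(K\,m([x,a])\big)^{n}}{n!},\qquad 0\le x\le a.
\]
So $\lambda^{n}\|G^{n}g\|\to 0$, and $\rho(g)\ge 0$. Thus $\rho$ is a nonnegative measure. Its total mass is zero, so $\rho=0$. \qed

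\subsection{Proof of Lemma \ref{lem:wellposed}}
\label{sec:uniqueness}

A solution is constructed in the appendix. Let $Z(\cdot)$ and $\widetilde{Z}(\cdot)$ be two solutions with the same initial distribution. The difference of their equations \eqref{eq:laplace} is \eqref{eq:sign} for $\rho=\mu_{\lambda}-\widetilde{\mu}_{\lambda}$. Hence $\mu_{\lambda}=\widetilde{\mu}_{\lambda}$ for all $\lambda>0$. By the uniqueness of Laplace transforms and path continuity, $Z(t)$ and $\widetilde{Z}(t)$ have the same distribution for each $t$.

The rest is the standard conditioning argument of Stroock and Varadhan \cite{SV}. Suppose that the two processes have the same joint distribution at times $t_{1}<\cdots<t_{n}$. Condition each of them on the event that its values at these times lie in a given Borel subset of $\Rp^{n}$ of positive probability. This event is known at time $t_{n}$, so $Z(t_{n}+\cdot)$ and $\widetilde{Z}(t_{n}+\cdot)$ are solutions under the conditional probabilities, and they have the same initial distribution. By the first paragraph, $Z(t_{n+1})$ and $\widetilde{Z}(t_{n+1})$ have the same conditional distribution for any $t_{n+1}>t_{n}$. By induction, all finite-dimensional distributions agree. \qed

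\section{Concluding remarks}
\label{sec:remarks}

\subsection{Why recurrence is not needed}

All our functions $G^{n}g$ have compact support, so the proof never estimates how long $Z(\cdot)$ takes to return from far away. Equation \eqref{eq:laplace} determines $\mu_{\lambda}$ from $\nu$ and the single number $c_{\lambda}$, and the proof of Lemma \ref{lem:sign} shows that the dependence on this number is monotone. The requirement of total mass one then fixes it. In this way, conservation of probability takes over the role of recurrence. Harris irreducibility and the bounds on hitting times, which are auxiliary results in \cite{M1}, are neither used nor reproved here.

\subsection{Measurable coefficients}
\label{sec:general}

The step form of the coefficients matters little. If the generalized Ito formula is allowed, then the same proof gives the following. For a recurrent process, the stationary distribution in it was obtained in \cite[Theorem 3.1]{M2}.

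\begin{proposition}
Replace Condition \ref{cond:levels} by the assumption that $\sigma>0$ and $b$ are Borel functions such that $(1+|b|)/\sigma^{2}$ is integrable on $[0,a]$ for every $a>0$. Assume also that, for each initial distribution, \eqref{eq:SIE} has a solution defined for all $t\ge 0$. Then the law of this solution is unique. A stationary distribution exists if and only if $m(\Rp)<\infty$, and then $m/m(\Rp)$ is the only one.
\end{proposition}

\begin{proof}
The proofs of Lemma \ref{lem:identity}(ii) and Lemma \ref{lem:sign}, the first two steps in Section \ref{sec:proof-main}, and the uniqueness proof in Section \ref{sec:uniqueness} are unchanged. It remains to prove Lemma \ref{lem:identity}(i). For $f=Gg$, the derivative $f'$ is still absolutely continuous with density \eqref{eq:psi}. The Ito formula holds for such an $f$ with $\psi$ in place of $f''$, by the Ito--Tanaka and occupation time formulas \cite[Theorem 3.7.1]{KS}. Hence
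\[
 N(t)\equiv f(Z(t))-f(Z(0))-\int_{0}^{t}g(Z(u))\,du+m(g)Y(t)
\]
is a continuous local martingale. For one $g$ with $m(g)=1$, localization and monotone convergence give $\E[Y(t)]\le 2\|f\|+\|g\|t$. Then, for every $g\in C_{c}$, $\sup_{u\le t}|N(u)|$ is integrable. So $\E[N(t)]=0$, which is \eqref{eq:identity}.
\end{proof}

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}

\subsection{Construction of a weak solution}

Assume Condition \ref{cond:levels}, and let $\nu$ be a probability measure on $\Rp$. We use the usual changes of measure and time (see \cite[Chapter IV]{IW}). Equip $\Rp\times C([0,\infty))$ with the product of $\nu$ and Wiener measure, and let $(\xi,V(\cdot))$ be the coordinates. Put
\[
 L(t)=\sup_{u\le t}\,\max(0,-\xi-V(u)),\qquad X(t)=\xi+V(t)+L(t).
\]
Then $X(\cdot)\ge 0$, and $L(\cdot)$ is continuous and nondecreasing, starts at $0$, and increases only when $X(\cdot)=0$. Since $b/\sigma^{2}$ is bounded, Girsanov's theorem on the coordinate space \cite[Section 3.5]{KS} gives a probability measure under which $\xi$ still has distribution $\nu$ and
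\[
 \widehat{V}(t)=V(t)-\int_{0}^{t}\frac{b(X(u))}{\sigma^{2}(X(u))}\,du,\qquad t\ge 0,
\]
is a Brownian motion for the coordinate filtration. We work under this measure, with the usual augmentation $\{\mathcal{F}_{t}\}$ of the filtration.

Let $\tau(\cdot)$ be the inverse of $t\mapsto\int_{0}^{t}\sigma^{-2}(X(u))\,du$. Because $\sigma$ is bounded away from $0$ and $\infty$, $\tau(\cdot)$ is continuous and each $\tau(t)$ is a bounded stopping time. Set $Z(t)=X(\tau(t))$, $Y(t)=L(\tau(t))$ and $M(t)=\widehat{V}(\tau(t))$. A change of variable gives
\[
 \tau(t)=\int_{0}^{t}\sigma^{2}(Z(u))\,du,\qquad Z(t)=\xi+M(t)+\int_{0}^{t}b(Z(u))\,du+Y(t).
\]
By optional sampling, $M(\cdot)$ is a continuous $\{\mathcal{F}_{\tau(t)}\}$-martingale with quadratic variation $\tau(\cdot)$. By L\'evy's characterization, $W(t)=\int_{0}^{t}\sigma(Z(u))^{-1}\,dM(u)$ is a Brownian motion for this filtration. Since $M(t)=\int_{0}^{t}\sigma(Z(u))\,dW(u)$ and $Y(\cdot)$ increases only when $Z(\cdot)=0$, this is a solution of \eqref{eq:SIE} with initial distribution $\nu$.

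\end{document}
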